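\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{definition}{Definition}

\newcommand{\p}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Aut}{Aut}
\DeclareMathOperator{\sgn}{sgn}

\title{\LARGE\bf A Sharp Threshold for Linear Programming\\ in the Graph Alignment Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the linear programming relaxation of graph alignment, which minimizes the entrywise $\ell_1$ norm of $AD-DB$ over doubly stochastic matrices $D$. The inputs are correlated Erd\H{o}s-R\'enyi graphs of parameters $(n,q,s)$, where $q\to0$ and $nq\to\infty$ at arbitrary rates. We show that the relaxation has an all-or-nothing transition at $2(1-s)\sqrt{nq}=\kappa$, where $\kappa>0$ is a universal constant given by a variational problem on a Gaussian space. Above the threshold, every optimal solution puts a vanishing fraction of its weight on the true alignment. Below it, the fraction is at least $1-e^{-nq/200}$. If moreover $nq\ge(1+\eta)\log n$, the true permutation is the unique optimal solution. As a consequence, a single linear program achieves partial recovery at a constant noise level when $nq$ is a large constant.
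\end{abstract}

\section{Introduction}

\emph{Graph alignment} asks for the correspondence between the nodes of two graphs under which they share as many edges as possible. A biologist comparing the protein interaction networks of two species faces this task, and so does an attacker comparing an anonymized social network with a public one. For both, a correspondence that is right on a good fraction of the nodes is already useful. Hall and Massouli\'e \cite{HM} studied this goal under the name of \emph{partial recovery}. They showed that exhaustive search achieves it on correlated random graphs of bounded average degree, and they asked what can be done in polynomial time. Their survey of heuristics singles out one that had been almost entirely neglected: a linear program proposed in 1993 by Almohamad and Duffuaa \cite{AD}.

This program is a natural candidate. It has no tuning parameter and uses no knowledge of the model. It is a robust form of the classical test for fractional isomorphism. When its solution is a permutation, that permutation is certified to solve the NP-hard alignment problem. The question we address is how much noise the program can withstand.

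We answer it exactly, to first order, for correlated Erd\H{o}s-R\'enyi graphs. Let $d$ be the average degree. There is a universal constant $\kappa$ such that the program succeeds when the two graphs differ by fewer than $\kappa\sqrt d$ edges at a typical node, and fails when they differ by more. The transition is abrupt: the weight given to the true alignment jumps from $1-o(1)$ to $o(1)$. The same constant governs all degrees $1\ll d\ll n$. Once $d$ exceeds the connectivity threshold by a constant factor, success means that the program returns the true permutation itself, with no rounding.

We briefly describe the proofs. The true permutation competes with diffuse matrices, which match nodes according to their degrees, the degrees of their neighbors, and so on. These statistics are asymptotically Gaussian, and $\kappa$ is the least cost of a coupling density between two copies of the Gaussian limit. The difficulty is that the limiting problem also admits singular couplings of arbitrarily small cost, and we must show that no doubly stochastic matrix other than the truth can imitate them. We do so by amplification. A cheap matrix that is somewhat concentrated on a simple set of wrong pairs must be far more concentrated on a slightly less simple set, and iterating this leads to a contradiction.

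Section \ref{sec:model} presents the problem, earlier work and our results. Sections \ref{sec:imp} and \ref{sec:pos} prove the impossibility and possibility results. The amplification argument, the analysis of the Gaussian problem and some routine estimates are in the appendices.

\section{Mathematical description of our problem}\label{sec:model}

\subsection{The graph alignment problem and its linear relaxation}

Let $A$ and $B$ be the adjacency matrices of two graphs on $n$ nodes, and write $\|M\|_1=\sum_{i,j}|M_{ij}|$. Maximizing the edge overlap amounts to minimizing $\|A\Pi-\Pi B\|_1$ over permutation matrices $\Pi$. By Birkhoff's theorem, the convex hull of these matrices is the set $DS_n$ of doubly stochastic matrices. The relaxation of \cite{AD} is the linear program
\begin{equation}\label{eq:LP}
\min_{D\in DS_n}F(D),\qquad F(D):=\|AD-DB\|_1 .
\end{equation}

Its value is zero exactly when the two graphs have the same iterated degree sequences \cite{Tin,RSU}. Together with \cite{BES}, this theory shows that \eqref{eq:LP} solves the noiseless problem for almost all graphs.

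With noise, the literature has concentrated on the squared Frobenius norm. Lyzinski et al.\ \cite{Lyz} showed that, for dense correlated graphs, the true permutation is almost never optimal for the resulting quadratic program. Fan, Mao, Wu and Xu \cite{FMWX} proved that a regularized variant succeeds after rounding, for polylogarithmic degrees and inverse polylogarithmic noise. The closest results to ours are those of Varma, Waldspurger and Massouli\'e \cite{VWM} and of Massouli\'e, Varma, Vassaux and Waldspurger \cite{MVVW}. For Gaussian matrices, they show that the minimizer of the quadratic program moves away from the truth at noise level $n^{-1/2+o(1)}$. A linear relaxation with seeds is analyzed in \cite{FN}. We know of no published recovery threshold for \eqref{eq:LP}.

\subsection{The correlated Erd\H{o}s-R\'enyi model}

We use the parametrization of \cite{HM}. Let $0<q<s\le1$. Draw a parent graph with edge probability $q/s$, and form $A$ and $B'$ by keeping each of its edges with probability $s$, independently for the two graphs. Then set $B_{\pi^*(i)\pi^*(j)}=B'_{ij}$ for an unknown permutation $\pi^*$. The \emph{overlap} of $D\in DS_n$ with the truth is
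$$\beta(D,\pi^*):=\frac1n\sum_{i=1}^nD_{i\pi^*(i)} .$$
Matching $i$ to $j$ whenever $D_{ij}>1/2$, and completing arbitrarily, gives a permutation that errs on a fraction at most $2(1-\beta(D,\pi^*))$ of the nodes.

The information-theoretic limits are now well understood. In sparse graphs, exact recovery becomes possible at $nqs=\log n$ \cite{CK,WXY}. For bounded degrees, partial recovery becomes possible at $nqs=1$ \cite{GML,DD}, and the recoverable fraction is studied in \cite{Du}. Polynomial-time algorithms designed for this model tolerate constant noise \cite{GM,MRT,MWXY,GMS,DL}.

\subsection{Notation}

We write
$$d:=nq,\qquad \sigma:=2(1-s)\sqrt d,$$
so that $A$ and $B'$ differ by about $\sigma\sqrt d$ edges at a typical node. Except in Corollary \ref{cor:const}, we assume that
\begin{equation}\label{eq:regime}
d\to\infty\quad\text{and}\quad q\to0\qquad\text{as }n\to\infty .
\end{equation}
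``Whp'' means with probability tending to $1$, and $C$ denotes an absolute constant whose value may change. For matrices, $\ip{M}{M'}=\sum M_{ij}M'_{ij}$, $[M,M']=MM'-M'M$, and $\|M\|_\square=\max_{u,v\in[-1,1]^n}u^TMv$. Multiplying on either side by a doubly stochastic matrix increases neither $\|\cdot\|_1$ nor $\|\cdot\|_\square$. The all-ones matrix is $J$. Degrees and the adjacency relation $\sim$ refer to $A$.

\subsection{Main results}

\subsubsection{The threshold constant}

Let $\mathcal T$ be the set of finite rooted trees up to isomorphism. Let $\gamma$ be the law on $\Omega=\mathbb R^{\mathcal T}$ under which the coordinates $g_T$ are independent standard Gaussians. If the root of $T$ has $m_U$ child subtrees of type $U$, put
$$H_T:=\prod_{U}h_{m_U}(g_U),$$
where $h_m$ is the orthonormal Hermite polynomial of degree $m$. A rooted tree is the same thing as a finite multiset of rooted trees, so $(H_T)$ is an orthonormal basis of $L^2(\gamma)$. Define an isometry $\cS$ and a self-adjoint operator $\cX$ by
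$$\cS H_T=g_T,\qquad \cX=\cS+\cS^* .$$
For every $f$, the function $\cS f$ is a centered Gaussian of variance $\|f\|_2^2$. This space appears in \cite{GMS,JP}, and $\cX$ is the limit of the centered adjacency matrix divided by $\sqrt d$.

For functions on $\Omega\times\Omega$, a subscript $1$ or $2$ indicates the variable on which an operator acts. Set $\cZ:=\cX_1-\cX_2$. A \emph{coupling density} is a nonnegative function on $\Omega\times\Omega$ whose integral in either variable equals $1$. Our constant is
\begin{equation}\label{eq:kappa}
\kappa:=\inf\big\{\|\cZ K\|_{L^1(\gamma\otimes\gamma)}\ :\ K\in L^2(\gamma\otimes\gamma)\text{ is a coupling density}\big\}.
\end{equation}

\begin{proposition}\label{prop:kappa}
We have $0<\kappa<2/\sqrt\pi$.
\end{proposition}

The value $2/\sqrt\pi$ corresponds to $K=1$, that is, to the matrix $J/n$. Comparing the truth with the barycenter of $DS_n$ therefore predicts the right order for the threshold but the wrong constant.

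\subsubsection{Impossibility result}

\begin{theorem}\label{th:imp}
Assume \eqref{eq:regime} and $\liminf\sigma>\kappa$. For every fixed $\alpha>0$, whp every optimal solution $D$ of \eqref{eq:LP} satisfies $\beta(D,\pi^*)<\alpha$.
\end{theorem}

\subsubsection{Possibility result}

\begin{theorem}\label{th:pos}
Assume \eqref{eq:regime} and $\limsup\sigma<\kappa$.
\begin{enumerate}[(i)]
\item Whp every optimal solution $D$ of \eqref{eq:LP} satisfies $\beta(D,\pi^*)\ge1-e^{-d/200}$.
\item If $d\ge(1+\eta)\log n$ for a fixed $\eta>0$, then whp the permutation matrix of $\pi^*$ is the unique optimal solution.
\end{enumerate}
\end{theorem}

Since $d$ may grow arbitrarily slowly, the result extends to the regime $nqs=\Theta(1)$ of \cite{HM}.

\begin{corollary}\label{cor:const}
For every $\epsilon>0$ there is $d_0$ with the following property. If $d\ge d_0$ and $s$ are fixed and $\sigma\le\kappa-\epsilon$, then whp every optimal solution of \eqref{eq:LP} satisfies $\beta(D,\pi^*)\ge1-e^{-d/200}$.
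\end{corollary}

\subsection{Discussion and future directions}

\paragraph{Comparison of the two results.} The theorems leave out only the critical case $\sigma\to\kappa$. Their proofs also show that, for bounded $\sigma$, the value of \eqref{eq:LP} is $(\min\{\sigma,\kappa\}+o(1))n\sqrt d$ whp. The graph $A$ has about $e^{-d}n$ isolated nodes. The exponent in Theorem \ref{th:pos}(i) is thus of the right order, and the degree condition in (ii) is optimal to first order, for any algorithm.

\paragraph{Relevance of the results in practice.} For large $d$, the algorithms of \cite{MRT,MWXY,GMS} tolerate more noise than \eqref{eq:LP}. What the linear program adds is independence from the model and, under Theorem \ref{th:pos}(ii), a certificate that its output maximizes the edge overlap. Theorem \ref{th:imp} concerns the solutions of the program. It does not exclude that further processing extracts the alignment from their small entries.

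\paragraph{Future research directions.} We do not know the numerical value of $\kappa$, and our proof gives no usable value of $d_0$. It would also be of interest to find the threshold for each fixed $d>1$.

\section{Impossibility result}\label{sec:imp}

Relabeling $B$ only permutes the columns of $D$, so from now on $\pi^*$ is the identity and $\beta(D,\pi^*)=\tr D/n$.

We say that a property holds \emph{for typical sequences} if there are events of probability tending to $1$ such that every deterministic sequence of pairs $(A,B)$ chosen from these events has the property. By a diagonal argument, any countable collection of convergences in probability holds for typical sequences. If one of our theorems failed, it would fail along a subsequence of a typical sequence. We may therefore argue deterministically and pass to subsequences freely. In particular, we assume that $\sigma$ converges in $[0,\infty]$.

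\subsection{Preliminaries: edge counts and tree statistics}

Define
$$W:=\frac{A-q(J-I)}{\sqrt d},\qquad E:=A-B,\qquad e_i:=\sum_j|E_{ij}| .$$
Note that $[A,D]=\sqrt d\,[W,D]$ for $D\in DS_n$. With $|E|$ the entrywise absolute value of $E$, define the codegrees
$$c_A:=\max_{i\ne j}(A^2)_{ij},\qquad c_E:=\max_{i\ne j}\big((A+B)|E|\big)_{ij}.$$
The next two lemmas are proved in Appendix \ref{app:aux}.

\begin{lemma}\label{lem:routine}
Let $\rho=e^{-d/100}$ and $a=1/10$. If $d\ge(1+\eta)\log n$, one may instead take $\rho=0$ and some $a=a(\eta)\in(0,1)$. For typical sequences:
\begin{enumerate}[(a)]
\item $\|Wu\|_1\le C\sqrt n\|u\|_2$ for all $u\in\mathbb R^n$. In particular, $\sum_i|\deg i-d|\le Cn\sqrt d$.
\item Every set $U$ of at most $n/2$ nodes has at least $ad(|U|-\rho n)$ edges to its complement.
\item $c_A=o(d)$, $c_E=o((1+\sigma)\sqrt d)$ and $\sum_i|e_i-\sigma\sqrt d|=o((1+\sigma)n\sqrt d)$.
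\item If $\sigma$ is bounded, then $\|E\|_\square=o(n\sqrt d)$, and there is $e_*=o(d)$ such that $e_*c_A=o(d^{3/2})$ and $\sum_i(e_i-e_*)_+\le\rho n$.
\end{enumerate}
\end{lemma}

We use $c_E$ as follows. If $\Lambda$ is a nonnegative matrix with zero diagonal, then
\begin{equation}\label{eq:codeg}
\ip{|E|}{A\Lambda+\Lambda B}\le2c_E\|\Lambda\|_1 .
\end{equation}

Fix an increasing sequence $(\mathcal P_r)$ of finite partitions of $\Omega$ that generates the Borel $\sigma$-field, where each cell restricts finitely many coordinates to nondegenerate intervals. A \emph{step function} is a function that is constant on the cells of some $\mathcal P_r$, or of some $\mathcal P_r\times\mathcal P_r$. The boundaries of the cells are $\gamma$-null. For a map $g:\{1,\dots,n\}\to\Omega$, we write $\varphi(g)$ for the vector $(\varphi(g(i)))_i$.

\begin{lemma}\label{lem:trees}
There is a map $g=g^A:\{1,\dots,n\}\to\Omega$, determined by $A$, such that for typical sequences:
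\begin{enumerate}[(a)]
\item the empirical measure of $g(1),\dots,g(n)$ converges weakly to $\gamma$;
\item $\limsup\frac1n\|W\varphi(g)-\psi(g)\|_1\le\|\cX\varphi-\psi\|_2$ for all step functions $\varphi,\psi$.
\end{enumerate}
\end{lemma}

\subsection{Proof of Theorem \ref{th:imp}}

We first exhibit a diffuse solution.

\begin{proposition}\label{prop:upper}
For typical sequences, $\min_{DS_n}F\le(\kappa+o(1))n\sqrt d$.
\end{proposition}

\begin{proof}
The operator $\cZ$ is bounded on $L^2$. By conditioning on $\mathcal P_r\times\mathcal P_r$ and mixing with the constant $1$, we may restrict \eqref{eq:kappa} to strictly positive step functions. Such a function is a finite sum $K=1+\sum_b\varphi_b\otimes\psi_b$, where the factors are step functions of mean zero.

Let $u_b$ and $v_b$ be the vectors $\varphi_b(g^A)$ and $\psi_b(g^B)$, recentered to have sum zero. The shifts are $o(1)$ by Lemma \ref{lem:trees}(a). Hence $D=\frac1n(J+\sum_bu_bv_b^T)$ is doubly stochastic for large $n$. If $W_B$ is the analogue of $W$ for $B$, then $F(D)=\sqrt d\,\|WD-DW_B\|_1$.

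The empirical measure of the $n^2$ pairs $(g^A(i),g^B(j))$ is a product measure, so it converges to $\gamma\otimes\gamma$. Approximate $\cX1$, $\cX\varphi_b$ and $\cX\psi_b$ by step functions and apply Lemma \ref{lem:trees}(b) to both graphs. This gives $F(D)/(n\sqrt d)\to\|\cZ K\|_1$.
\end{proof}

The matching lower bound is the core of the paper. It is proved in Section \ref{sec:pos}.

\begin{proposition}\label{prop:lower}
Suppose that $\sigma$ is bounded. Along a typical sequence, let $D\in DS_n$ be such that $\tau:=1-\tr D/n$ satisfies $\tau>0$ and $\tau\ge\sqrt\rho$. Then
$$F(D)-F(I)\ge(\kappa-\sigma-o(1))\,\tau n\sqrt d .$$
\end{proposition}

\begin{proof}[Proof of Theorem \ref{th:imp}]
Let $D$ be optimal, and define $\tau$ as above. Split $D$ into its diagonal and off-diagonal parts. By \eqref{eq:codeg} and Lemma \ref{lem:routine}(c),
$$F(D)\ge\ip{E}{AD-DB}\ge\sum_ie_iD_{ii}-2c_En=\big(\sigma(1-\tau)-o(1+\sigma)\big)n\sqrt d .$$
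Compare this with Proposition \ref{prop:upper}. If $\sigma\to\infty$, we get $\tau\to1$ at once. Otherwise $\tau$ stays bounded away from $0$, so Proposition \ref{prop:lower} applies. As $F(I)=(\sigma+o(1))n\sqrt d$, it yields $\sigma(1-\tau)+\kappa\tau\le\kappa+o(1)$. Thus $\tau\to1$ again.
\end{proof}

\section{Possibility result}\label{sec:pos}

\subsection{Preliminaries: sieves and Gaussian couplings}

Our first tool says that a matrix which nearly commutes with $A$ cannot concentrate on a small and simple set of wrong pairs.

\begin{definition}
A \emph{$z$-sieve} is an $n\times n$ binary matrix with zero diagonal, at most $e^z$ distinct rows, at most $e^z$ distinct columns, and at most $z^{-12}n$ ones in each row.
\end{definition}

A zero diagonal is easy to arrange. Given a binary matrix $S$ and $P\in DS_n$, restrict $S$ to $V\times V^c$ for a uniformly random set $V$. This adds at most one distinct row and one distinct column. For some $V$, it keeps at least a quarter of $\sum_{i\ne j}S_{ij}P_{ij}$. We call this operation \emph{trimming}.

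\begin{proposition}\label{prop:sieve}
There is a constant $z_0$ such that, for every integer $w\ge z_0$, there are deterministic integers $z_n\in[w,e^{3w}]$ with the following property. Whp, $\ip SP<n/z_n$ for every $z_n$-sieve $S$ and every $P\in DS_n$ with $\|[W,P]\|_1\le n$.
\end{proposition}

The proof is in Appendix \ref{app:sieve}. Our second tool extends the bound \eqref{eq:kappa} to couplings that are not known to have a density.

\begin{definition}
Let $\nu$ be a probability measure on $\Omega\times\Omega$ with both marginals equal to $\gamma$. Its \emph{cost} $v(\nu)$ is the supremum of $\nu(\cZ Y)$ over all $Y$ with $|Y|\le1$ that are finite sums of products $\varphi\otimes\psi$ of bounded functions. We let $m(N)$ be the supremum of $\nu(G^2)$ over the functions
$$G(x,y)=\sum_{b=1}^Nc_b(x)\,(\cS f_b)(y)$$
and their transposes, where $f_1,\dots,f_N$ are orthonormal and $\sum_bc_b(x)^2\le1$ for all $x$. We call $\nu$ \emph{tame} if $\liminf_{N\to\infty}m(N)/\log N<\infty$.
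\end{definition}

Since $|\nu(\varphi\otimes\psi)|\le\|\varphi\|_2\|\psi\|_2$, conditioning $Y$ on $\mathcal P_r\times\mathcal P_r$ under $\gamma\otimes\gamma$ shows that step functions suffice in the definition of $v(\nu)$.

\begin{proposition}\label{prop:gauss}
Every tame coupling $\nu$ satisfies $v(\nu)\ge\kappa$.
\end{proposition}

The proof is in Appendix \ref{app:gauss}. Some hypothesis is needed, as the coupling $x=y$ has cost zero. Our last tool says that a matrix which nearly commutes with $A$ has a nearly constant diagonal.

\begin{lemma}\label{lem:flat}
Assume Lemma \ref{lem:routine}(b). Let $L$ be a positive multiple of $I-D$, where $D\in DS_n$. Let $x_i=L_{ii}$, and let $\mu$ be a median of the $x_i$. Then
$$ad\sum_i|x_i-\mu|\le\|[A,L]\|_1+c_A\sum_ix_i+\rho nd\max_ix_i .$$
\end{lemma}

\begin{proof}
Write $L=\mathrm{diag}(x)-\Lambda$. The matrix $\Lambda$ is nonnegative, has zero diagonal, and has row and column sums $x$. If $k\sim i$, then
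$$[A,L]_{ki}\ge x_i-x_k-\sum_{j}A_{kj}\Lambda_{ji}.$$
Sum over the pairs with $k\sim i$ and $x_i>x_k$ to obtain
$$\sum_{\text{edges }\{i,k\}}|x_i-x_k|\le\|[A,L]\|_1+c_A\sum_ix_i .$$
The left side is the integral over $0\le t\le\max_ix_i$ of the number of edges leaving $\{i:x_i>t\}$. Apply Lemma \ref{lem:routine}(b) to this set when $t\ge\mu$, and to its complement when $t<\mu$.
\end{proof}

\subsection{Proof of Theorem \ref{th:pos}}

We proceed in two steps. We first treat matrices at a macroscopic distance from the identity, and then reduce the general case to this one.

\begin{proposition}\label{prop:macro}
Along a typical sequence, let $P\in DS_n$ satisfy $\|[W,P]\|_1\le n$ and $1-\tr P/n\to\theta>0$. If $[W,P]=M'+M''$ with $\|M''\|_\square=o(n)$, then $\limsup\|M'\|_1/n\ge\kappa\theta$.
\end{proposition}

\begin{proof}
Lemmas \ref{lem:flat} and \ref{lem:routine}(c) give $\sum_i|1-P_{ii}-\theta|=o(n)$. Hence both marginals of
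$$\nu_n:=\frac1{\theta n}\sum_{i\ne j}P_{ij}\,\delta_{(g(i),g(j))}$$
converge to $\gamma$. Pass to a subsequence along which $\nu_n$ converges weakly to a coupling $\nu$, and along which, for each $w$, the integer $z_n$ of Proposition \ref{prop:sieve} is eventually constant. The conclusion of that proposition then holds, for large $n$, for each $z$ in some unbounded set.

\emph{The cost of $\nu$.} Let $Y$ be a step function with $|Y|\le1$, and let $Y_n$ be the matrix with entries $Y(g(i),g(j))$. It is a sum of boundedly many rank-one matrices with bounded entries, so
$$\ip{[W,Y_n]}{P}=\ip{Y_n}{[W,P]}\le\|M'\|_1+o(n).$$
As $[W,Y_n]$ has trace zero, we may replace $P$ on the left by $P-(1-\theta)I$, whose diagonal has $\ell_1$ norm $o(n)$. The absolute row and column sums of this matrix are at most $2$. By Lemma \ref{lem:trees}(b), we may therefore replace each vector $W\varphi(g)$ by $\psi(g)$, where $\psi$ is a step function close to $\cX\varphi$, at the price of an arbitrarily small multiple of $n$. It follows that the left side equals $\theta n\,\nu(\cZ Y)+o(n)$. Thus
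$$\theta\,v(\nu)\le\limsup\|M'\|_1/n .$$

\emph{Tameness of $\nu$.} Take a large $z$ in the unbounded set above, and let $N=\lfloor z^{1/4}\rfloor$. Consider $G=\ip{c(x)}{\xi(y)}$, where $\xi=(\cS f_b)_{b\le N}$ is a standard Gaussian vector. Transposes are handled by replacing $P$ with $P^T$.

Let $\hat c$ be $c$ with its coordinates rounded toward zero to multiples of $N^{-2}$. Let $\hat\xi$ be $\xi$ rounded to multiples of $1/N$ if $\|\xi\|_\infty\le N$, and $0$ otherwise. In the first case, $|G-\ip{\hat c}{\hat\xi}|\le2$ and $|\ip{\hat c}{\xi-\hat\xi}|\le1$. Put
$$\Sigma:=\big\{(x,y):|\ip{\hat c(x)}{\hat\xi(y)}|>6\sqrt{\log z}\big\}.$$
For each $x$, the section of $\Sigma$ has $\gamma$-measure at most $z^{-13}$. Each of $\hat c$ and $\hat\xi$ takes at most $(2N^2+1)^N\le e^z-1$ values.

After changing $\hat c$ and $\hat\xi$ on sets of arbitrarily small measure, we may assume that they are step functions. For large $n$, trimming then turns the matrix $\mathbf 1_\Sigma(g(i),g(j))$ into a $z$-sieve. Therefore $\nu(\Sigma)\le4/(\theta z)$. Since $|G|\le\|\xi\|_2$, the Cauchy--Schwarz inequality gives
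$$\nu(G^2)\le(6\sqrt{\log z}+2)^2+\sqrt3N\Big(\frac4{\theta z}+2Ne^{-N^2/2}\Big)^{1/2}=O(\log N).$$
So $\nu$ is tame, and Proposition \ref{prop:gauss} completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:lower}]
We may assume that $F(D)-F(I)\le\kappa\tau n\sqrt d$. Put
$$L:=(I-D)/\tau=\mathrm{diag}(x)-\Lambda,\qquad M:=AL-LB=[A,L]+LE .$$
Then $\sum_ix_i=n$ and $x_i\le1/\tau$, and a median $\mu$ of the $x_i$ is at most $2$. Write $M=M_{\rm on}+M_{\rm off}$, where $M_{\rm on}$ is the restriction of $M$ to the support of $E$. Since $AD-DB=E-\tau M$,
\begin{equation}\label{eq:deriv}
\frac{F(D)-F(I)}{\tau}\ge\|M_{\rm off}\|_1-\|M_{\rm on}\|_1 .
\end{equation}

\emph{The diagonal of $L$ is flat.} We have $|M_{kj}|\le x_k+x_j$, so $\|M_{\rm on}\|_1\le2\sum_ie_ix_i$. Also $\|LE\|_1\le2\sum_ie_ix_i$. Hence \eqref{eq:deriv} gives
$$\|[A,L]\|_1\le\kappa n\sqrt d+6\sum_ie_ix_i .$$
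Let $V=\sum_i|x_i-\mu|$. As $\rho/\tau\le\sqrt\rho=o(1/d)$, Lemma \ref{lem:routine}(d) gives $\sum_ie_i|x_i-\mu|\le e_*V+o(n)$. Lemma \ref{lem:flat} now yields
$$adV\le O(n\sqrt d)+6e_*V+c_An .$$
Since $e_*=o(d)$, we get $V=O(n(\sqrt d+c_A)/d)$. Using $e_*c_A=o(d^{3/2})$, we conclude that
\begin{equation}\label{eq:flat}
V=o(n),\qquad\mu\to1,\qquad\sum_ie_i|x_i-\mu|=o(n\sqrt d),\qquad\|[A,L]\|_1=O(n\sqrt d).
\end{equation}

\emph{The contribution of the noise.} We have $M_{kj}=A_{kj}x_j-x_kB_{kj}-(A\Lambda)_{kj}+(\Lambda B)_{kj}$. By \eqref{eq:codeg} and \eqref{eq:flat}, it follows that $\|M_{\rm on}-\mu E\|_1=o(n\sqrt d)$. Therefore
\begin{equation}\label{eq:on}
\|M_{\rm on}\|_1=(\sigma+o(1))n\sqrt d,\qquad\|M_{\rm on}\|_\square=o(n\sqrt d).
\end{equation}
For $u,v\in[-1,1]^n$ we have $|(L^Tu)_i|\le2x_i$, so
$$u^TLEv\le2\mu\|E\|_\square+2\sum_ie_i|x_i-\mu|=o(n\sqrt d).$$
Thus $[A,L]=M_{\rm off}+R$, where $R=M_{\rm on}-LE$ satisfies $\|R\|_\square=o(n\sqrt d)$.

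\emph{Magnification.} Fix a small $t>0$ and let $P:=(I+tL)^{-1}$. This matrix is a geometric mixture of the powers of $D$, so it is doubly stochastic. Moreover,
\begin{equation}\label{eq:resolvent}
[W,P]=-\frac t{\sqrt d}\,P\,(M_{\rm off}+R)\,P .
\end{equation}
By \eqref{eq:flat}, $\|[W,P]\|_1\le n$ if $t$ is small enough.

The identity $(1+tx_i)P_{ii}=1+t\sum_j\Lambda_{ij}P_{ji}$ shows first that $1-P_{ii}\le tx_i$. Hence $P_{ji}\le tx_i$ for $j\ne i$, and the same identity gives $P_{ii}\le(1+t^2x_i^2)/(1+tx_i)$. By \eqref{eq:flat}, all but $o(n)$ of the $x_i$ equal $1+o(1)$. Every limit point $\theta$ of $1-\tr P/n$ is therefore at least $t(1-2t)$.

Apply Proposition \ref{prop:macro} to \eqref{eq:resolvent}, along any subsequence on which $\tr P/n$ converges. We obtain
$$\liminf\frac{\|M_{\rm off}\|_1}{n\sqrt d}\ge\kappa(1-2t).$$
Let $t\to0$, and combine this with \eqref{eq:deriv} and \eqref{eq:on}.
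\end{proof}

\begin{proof}[Proof of Theorem \ref{th:pos}]
An optimal $D$ satisfies $F(D)\le F(I)$. Since $\limsup\sigma<\kappa$, Proposition \ref{prop:lower} forces $\tau=0$ or $\tau<\sqrt\rho$ for large $n$. Take $\rho=e^{-d/100}$ for (i) and $\rho=0$ for (ii).
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:const}]
Let $\tau_0=e^{-d/200}$, and let $\Phi$ be the minimum of $F(D)-F(I)$ over all $D\in DS_n$ with $\tr D\le(1-\tau_0)n$. There is $d_0$ such that, for all admissible $d\ge d_0$ and $s$ and all large $n$,
$$\p\big(\Phi\ge\epsilon\tau_0n\sqrt d/2\big)\ge1/2 .$$
Otherwise we could extract a sequence of parameters that satisfies \eqref{eq:regime} and contradicts Proposition \ref{prop:lower}.

Resampling one pair $(A_{ij},B_{ij})$ changes $\Phi$ by at most $8$, and changes it at all with probability at most $4q$. The Efron--Stein inequality gives $\mathrm{Var}(\Phi)=O(n)$. By Chebyshev's inequality, $\Phi>0$ whp.
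\end{proof}

\appendix

\section{Proof of Proposition \ref{prop:sieve}}\label{app:sieve}

The idea of building ever more numerous statistics out of earlier ones comes from the matching algorithms of \cite{MRT,DL}. The pruning in Lemma \ref{lem:sparse} is in the spirit of the core arguments of \cite{CKMP,HM}.

We use two concentration bounds. First, if $\sum_lb_l^2\le n$ and $|t|\max_l|b_l|\le\sqrt d$, then the inequality $e^x\le1+x+x^2$ for $|x|\le1$ gives
\begin{equation}\label{eq:mgf}
\E\exp\Big(t\sum_lb_lW_{lj}\Big)\le e^{t^2}.
\end{equation}
The same bound holds for predictable coefficients $b_l\in[-1,1]$ and $|t|\le\sqrt d$. By Doob's inequality, for $u\le2\sqrt d/\max_l|b_l|$, some partial sum exceeds $u$ in absolute value with probability at most $2e^{-u^2/4}$.

\begin{lemma}\label{lem:uniform}
Let $K\ge1$. Consider at most $e^{Kn}$ tuples $(X_1,\dots,X_n)$ of functions of $A$. Suppose that, in each tuple, $\E e^{X_i}\le e^K$ for all $i$, and every edge variable affects at most four of the $X_i$. With probability at least $1-e^{-Kn}$, all the tuples satisfy $\sum_iX_i\le9Kn$.
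\end{lemma}

\begin{proof}
Finner's inequality \cite{Fin} states that $\E\prod_if_i\le\prod_i\|f_i\|_4$ for functions of independent variables, when each variable affects at most four of the functions. Hence $\E\exp(\frac14\sum_iX_i)\le e^{Kn/4}$. Apply Markov's inequality and a union bound.
\end{proof}

Set $z^*:=\lfloor\min\{d^{1/30},\sqrt{\log n}\}\rfloor$. Below, $z$ is an integer in $[z_0,z^*]$ and $z_0$ is a large constant. The number of binary matrices with at most $e^z$ distinct rows and columns is at most $e^{2zn}2^{e^{2z}}\le e^{3zn}$. Each application of Lemma \ref{lem:uniform} fails with probability at most $e^{-zn}$, so whp they all succeed, for all $z$ at once.

We say that a $z$-sieve $S$ \emph{catches} $P\in DS_n$ if $\|[W,P]\|_1\le n$ and $\ip SP\ge n/z$. Given $S$, put $R:=z^6S$. Each row of $R$ has squared norm at most $n$. Call a node $j$ \emph{good} if $\deg j\le2d$ and $\max_k|(RW)_{kj}|\le z$. Define $Y^S\in[-1,1]^{n\times n}$ by
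$$Y^S_{kj}:=z^{-1}(RW)_{kj}\,\mathbf 1\{j\text{ is good}\}.$$
This matrix has at most $e^z$ distinct rows, and its column $j$ depends only on $S$ and on the edges at $j$.

\begin{lemma}\label{lem:transfer}
Whp, whenever a $z$-sieve $S$ catches $P$,
\begin{equation}\label{eq:transfer}
\sum_{i\ne j}P_{ij}(WY^S)_{ij}\ge z^3n .
\end{equation}
\end{lemma}

\begin{proof}
In the probabilistic estimates we allow $S$ to have a nonzero diagonal. The class of such matrices is closed under row permutations, and these do not change the set of good nodes.

A node fails to be good with probability at most $2e^{z-z^2/4}+e^{-d/3}\le e^{-z^2/5}$. Apply Lemma \ref{lem:uniform} to $z^2/5$ times the indicator of this event. It shows that, for every $S$, at most $Cn/z\le n/2$ nodes are not good.

Define
$$Q_j(S):=\sum_{k,l}R_{kl}W_{kj}W_{lj},\qquad Z_j:=\big|Q_j(S)-(1-q)\tr R/n\big|\,\mathbf 1\{j\text{ is good}\}.$$
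Let $1\le u\le\sqrt d/z^6$. Except with probability $2e^{z-u^2/4}$, all the partial sums $\sum_{l<k'}R_{kl}W_{lj}$ lie in $[-u,u]$. On this event, the terms of $Q_j$ with $l<k$ coincide with a martingale sum whose predictable coefficients are clipped to $[-u,u]$. That sum exceeds $u^2$ in absolute value with probability at most $2e^{-u^2/4}$. The terms with $l>k$ are treated in the reverse order.

The terms with $l=k$ have a total mean within $1$ of $(1-q)\tr R/n$. They deviate from it by $(1-2q)d^{-1/2}\sum_kR_{kk}W_{kj}$, to which \eqref{eq:mgf} applies. Altogether, $\p(Z_j>4u^2)\le10e^{z-u^2/4}$.

By the definition of a good node, $Z_j\le3z\sqrt d+z^6\le4d/z^{12}$. Hence $\p(Z_j>t)\le10e^{z-t/16}$ for all $t\ge0$, and $\E e^{Z_j/32}\le e^{3z}$. Lemma \ref{lem:uniform} gives
\begin{equation}\label{eq:Z}
\sum_jZ_j\le Czn\qquad\text{for every }S .
\end{equation}

For a permutation matrix $\Pi$, we have $\ip{Y^S}{\Pi W}=z^{-1}\sum_{j\text{ good}}Q_j(\Pi^TS)$. By \eqref{eq:Z}, this is at least $\ip R\Pi/(4z)-Cn$. Write $P$ as a mixture of permutation matrices to get
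$$\ip{WY^S}{P}=\ip{Y^S}{WP}\ge\ip{Y^S}{PW}-n\ge z^4n/4-Cn .$$
Finally, a sieve has trace zero, so $\sum_j|(WY^S)_{jj}|=\sum_jZ_j/z\le Cn$. This proves \eqref{eq:transfer}.
\end{proof}

\begin{lemma}\label{lem:amplify}
Whp the following holds. Let $z'\le z^*$ and $z=\lfloor\frac13\log z'\rfloor\ge z_0$. If a $z$-sieve catches $P$, then so does a $z'$-sieve with at most $e^{-z^2}n$ ones in each row.
\end{lemma}

\begin{proof}
Let $N=\lfloor e^z\rfloor$. Write $Y^S_{kj}=y_j(\chi(k))$, where $\chi$ is a coloring of the nodes with $N$ colors and $y_j\in[-1,1]^N$. Then $(WY^S)_{ij}=\ip{\xi_i}{y_j}$, where $\xi_i(b)=\sum_{k:\chi(k)=b}W_{ik}$. The left side of \eqref{eq:transfer} is linear in the $y_j$, so we can move them to $\{\pm1\}^N$ without decreasing it. Put
$$\psi_i:=\log\Big(1+\frac1n\sum_je^{\ip{\xi_i}{y_j}}\Big),\qquad\zeta_i:=(\|\xi_i\|_1-N)_+ .$$

Since $N\le(\log n)^{1/6}$, there are at most $N^n(n+1)^{2^N}\le e^{2zn}$ choices for $\chi$ and the multiset $\{y_j\}$. For each fixed choice, \eqref{eq:mgf} gives $\E e^{\psi_i}\le1+e$ and $\E e^{\zeta_i}\le1+2^Ne^{1-N}$. By Lemma \ref{lem:uniform}, $\sum_i(\psi_i+\zeta_i)\le Czn$ for all choices.

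Let $S'_{ij}=\mathbf 1\{\ip{\xi_i}{y_j}>\psi_i+z^2\}$. Each row of $S'$ has at most $e^{-z^2}n\le z'^{-12}n$ ones. There are at most $2^N$ distinct columns. The rows are determined by traces of half-spaces on $\{\pm1\}^N$. Half-spaces have VC dimension $N+1$, so Sauer's lemma bounds the number of distinct rows by $(2^N+1)^{N+1}\le e^{z'}-1$.

Finally, $\ip{\xi_i}{y_j}\le\psi_i+z^2+\zeta_i+NS'_{ij}$. Then \eqref{eq:transfer} gives $\sum_{i\ne j}P_{ij}S'_{ij}\ge4n/N\ge4n/z'$. It remains to trim $S'$.
\end{proof}

The next two lemmas end the iteration, for large and for small degrees respectively.

\begin{lemma}\label{lem:dense}
If $d\ge(\log n)^{15}$, then whp no $z^*$-sieve catches any $P$.
\end{lemma}

\begin{proof}
Here $z=z^*=\lfloor\sqrt{\log n}\rfloor$. For a sieve $S$ and a permutation $\pi$, let $X_i=(WY^S)_{i\pi(i)}\mathbf 1\{\pi(i)\ne i\}$. This depends only on the edges at $i$ and at $\pi(i)$. Conditioning on the latter and using \eqref{eq:mgf} gives $\E e^{X_i}\le e^2$.

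There are at most $e^{2n\log n}$ pairs $(S,\pi)$, so whp $\sum_iX_i\le18n\log n<z^3n$ for all of them. By Birkhoff's theorem, \eqref{eq:transfer} cannot hold.
\end{proof}

\begin{lemma}\label{lem:sparse}
If $d<(\log n)^{15}$, then whp no $z^*$-sieve with at most $d^{-30}n$ ones in each row catches any $P$.
\end{lemma}

\begin{proof}
Here $z=z^*=\lfloor d^{1/30}\rfloor$. Let $\delta=d^{-15}$, and suppose that $S$ catches $P$. At most $\delta n$ columns of $S$ have more than $\delta n$ ones, and we set them to zero. Now all rows and columns have at most $\delta n$ ones, and $\ip SP\ge n/(2z)$. We will find a large subgraph of $A$ whose existence is very unlikely.

\emph{Two preliminary facts.} Call $i$ \emph{exceptional} if $\deg i>2d$, or if some column of $S$ has at least $z^3$ ones in the rows indexed by the neighbors of $i$. This has probability at most $e^{-d/3}+e^z(\delta d)^{z^3}\le e^{-z^3}$. By Lemma \ref{lem:uniform}, every $S$ has at most $Cn/z^2$ exceptional nodes.

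Also, whp every set of $u\le\sqrt n$ nodes spans fewer than $2u$ edges. Indeed, the expected number of counterexamples is at most $\sum_{u\le\sqrt n}(Cud^2/n)^u=o(1)$.

\emph{A flow between pairs.} For $i\sim k$, $j\sim l$ and $S_{kl}=1$, link the \emph{hub} $(i,j)$ to the \emph{target} $(k,l)$ with weight
$$f(i,j;k,l):=\frac{P_{ij}P_{kl}}{\max\{(AP)_{kj},(PA)_{kj}\}},$$
where $0/0=0$. Then
\begin{equation}\label{eq:cap}
\sum_lf(i,j;k,l)\le P_{ij},\qquad\sum_if(i,j;k,l)\le P_{kl}.
\end{equation}
For given $(k,j)$, the total slack in the second inequality, over all $l\sim j$ with $S_{kl}=1$, is at most $|[A,P]_{kj}|$. By Lemma \ref{lem:routine}(a), the total weight is therefore at least
$$\sum_{k,l}S_{kl}P_{kl}\deg l-\|[A,P]\|_1\ge\frac{nd}{2z}-Cn\sqrt d .$$

By \eqref{eq:cap}, the links having a given node $v$ in a given one of the four positions weigh at most $\deg v$ in total. Let $U$ be a set of at most $n/(20z)$ nodes that contains the exceptional ones. The links that avoid $U$ then have total weight at least $nd/(4z)$.

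Keep only these links. Repeatedly delete any hub or target whose remaining weight is at most $d/(10z)$ times its entry of $P$. This removes a weight of at most $nd/(5z)$, so a nonempty \emph{core} survives. By \eqref{eq:cap}, each target in the core is linked to hubs with at least $d/(10z)$ different values of $j$. Likewise, each hub is linked to targets with at least $d/(10z)$ different values of $k$. As $i$ is not exceptional, these targets have at least $d/(10z^4)$ different values of $l$. This number exceeds $r:=\lceil d^{4/5}\rceil$.

\emph{Clusters are large.} Choose a maximal sequence of core hubs with distinct values of $j$, in which each hub after the first shares a core target with an earlier one. Call it a \emph{cluster}, and let $V_1$ be its set of values of $j$. For each of its hubs, pick five different values of $l$ among the linked core targets, and let $V_2$ be the set of these values.

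By maximality, each node of $V_2$ has at least five neighbors in $V_1$. So $V_1\cup V_2$ spans a graph of minimum degree at least five, and it must have more than $\sqrt n$ nodes. Hence $|V_1|\ge\sqrt n/6$.

Starting from the set $U$ of exceptional nodes, repeatedly find a cluster and add its set $V_1$ to $U$. Stop at $h:=\lceil n/(40z)\rceil$ hubs, truncating the last cluster if needed. We obtain the following configuration.
\begin{itemize}
\item There are $h$ hubs, with distinct values of $j$, arranged in a rooted forest with at most $\sqrt n$ trees.
\item Each coordinate of a non-root hub is joined to the same coordinate of its parent by a walk of two steps in $A$.
\item Each hub $(i,j)$ has $r$ \emph{spokes} $(k,l)$ such that $k\sim i$, $l\sim j$ and $S_{kl}=1$. Their values of $l$ are distinct and different from $i$.
\item The edges used form a graph of maximum degree at most $2d$.
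\end{itemize}

\emph{Counting.} Fix $S$. We bound the expected number of such configurations by choosing one of at most $4^h$ plane forests and then listing the nodes in depth-first order. Each edge costs a factor $q$ when it is first used.

A root contributes $n^2$. A step of a walk contributes at most $nq+2d=3d$, since its edge is either new or already listed. The two edges of a spoke are distinct, because $l\ne i$ and $l\ne k$. A spoke with no new edge contributes at most $4d^2$. A spoke with a new edge contributes at most $2\cdot2d\cdot\delta d+\delta d^2=5\delta d^2$.

The spokes contain at least $hr/2$ distinct edges $\{j,l\}$, and the walks use at most $4h$ edges. So at least $hr/5$ spokes have a new edge. Summing over the at most $2^{hr}$ choices of these spokes, the expectation is at most
$$4^h\,n^{2\sqrt n}\,(3d)^{4h}\,\big(10d^2\delta^{1/5}\big)^{hr}\le e^{-hr}.$$
Since $hr/(zn)\to\infty$, a union bound over the $e^{3zn}$ sieves finishes the proof.
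\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:sieve}]
Starting from $z^*$, which tends to infinity, iterate the map $z\mapsto\lfloor\frac13\log z\rfloor$. Let $z_n$ be the last term that is at least $w$. Then $z_n<e^{3w}$.

Suppose that a $z_n$-sieve catches $P$. Repeated use of Lemma \ref{lem:amplify} gives a $z^*$-sieve that catches $P$, with at most $n\exp(-\lfloor\frac13\log z^*\rfloor^2)$ ones in each row. When $d<(\log n)^{15}$, this number is at most $d^{-30}n$ for large $n$. We thus contradict either Lemma \ref{lem:dense} or Lemma \ref{lem:sparse}.
\end{proof}

\section{Proofs of Propositions \ref{prop:gauss} and \ref{prop:kappa}}\label{app:gauss}

Fix a coupling $\nu$ of finite cost $v$. The norm $\|\cdot\|_2$ of a function always refers to $\gamma$ or $\gamma\otimes\gamma$. If $Y$ is a sum of $N$ products of square-integrable functions, we can write $Y=\sum_{b\le N}f_b\otimes c_b$ with orthonormal $f_b$. Factoring out the Euclidean norm of $c(y)$ and using Cauchy--Schwarz gives
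\begin{equation}\label{eq:rank}
\nu(|\cS_1Y|)\le\|Y\|_2\,m(N)^{1/2}.
\end{equation}
Suppose instead that $Y(\cdot,y)$ takes at most $e^w$ values as $y$ varies, where $w\ge1$. Then $|\cS_1Y|$ is at most $\|Y(\cdot,y)\|_2$ times the largest absolute value of $e^w$ standard Gaussians, so
\begin{equation}\label{eq:classes}
\nu(|\cS_1Y|)\le C\sqrt w\,\|Y\|_2 .
\end{equation}
The symmetric bounds hold for $\cS_2$.

Let $m_+(N)$ be the supremum of $\nu(R)$ over the nonnegative functions $R=\sum_{b\le N}f_b\otimes c_b$ and their transposes, where the $f_b$ are orthonormal and $\sum_bc_b(y)^2\le1$ for all $y$. Both $m$ and $m_+$ are nondecreasing. We extend them to real arguments by taking integer parts.

\begin{lemma}\label{lem:riesz}
For $N\ge2$, we have $m_+(N)\le C\big(1+v+m(e^{C\log^2N})^{1/2}\big)$.
\end{lemma}

\begin{proof}
Replace $c(y)$ by $(c(y)+c(-y))/2$. As $R\ge0$, this keeps at least half of $\nu(R)$. Next, round each $c_b$ toward zero to a multiple of $1/N$, which changes $\nu(R)$ by at most $1$. Now $c$ is even and takes at most $(2N+1)^N$ values.

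The variables $\varepsilon_b=\sgn(\cS f_b)$ are independent random signs. We test $\nu$ against the classical Riesz product
$$Y(x,y):=\mathrm{Im}\prod_{b\le N}\big(1+\mathrm i\,\varepsilon_b(x)c_b(y)\big)=\sum_{|U|\text{ odd}}(-1)^{(|U|-1)/2}\prod_{b\in U}\varepsilon_b(x)c_b(y),$$
which satisfies $|Y|\le\sqrt e$.

A product of two or more of the signs is orthogonal to every $g_T$, whereas $\cS^*\varepsilon_b=\sqrt{2/\pi}\,f_b$. Hence $\cS_1^*Y=\sqrt{2/\pi}\,R$. Since $Y$ is even in $y$, we also have $\cS_2^*Y=0$. Therefore
$$\sqrt{2/\pi}\;\nu(R)\le\sqrt e\,v+\nu(|\cS_1Y|)+\nu(|\cS_2Y|).$$

Let $k=\lceil3\log N\rceil+1$. Split $Y=Y'+Y''$ into the terms with $|U|\le k$ and those with $|U|>k$. The function $Y'$ has at most $(N+1)^k\le e^{C\log^2N}$ terms and $\|Y'\|_2\le\sqrt e$, so we apply \eqref{eq:rank} to it. The remainder satisfies $\|Y''\|_2^2\le\sum_{j>k}1/j!\le N^{-2}$. It has at most $(2N+1)^N$ sections in either variable, so \eqref{eq:classes} bounds its contribution by $C$.
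\end{proof}

\begin{lemma}\label{lem:bounded}
There is an absolute constant $C_1$ such that, if $\nu$ is tame, then $m(N)\le C_1(1+v)$ for all $N$.
\end{lemma}

\begin{proof}
Let $G$ be as in the definition of $m(N)$. The sections $G^4(x,\cdot)$ lie in a space of dimension at most $N^4$ and have norm at most $\sqrt{105}$. Since $\nu(G^2)^2\le\nu(G^4)$, Lemma \ref{lem:riesz} gives
$$m(N)^2\le Cm_+(N^4)\le C\big(1+v+m(N')^{1/2}\big),\qquad N':=\lceil e^{C\log^2N}\rceil .$$
For $C_1$ large, $m(N)>C_1(1+v)$ therefore implies $m(N')\ge m(N)^3$.

Suppose that $m(N_0)>C_1(1+v)$ for some $N_0\ge2$, and set $N_{t+1}=N_t'$. Then $\log m(N_t)\ge3^t$, while $\log\log N_t=O(2^t)$. For $N_t\le N<N_{t+1}$, it follows that
$$\frac{m(N)}{\log N}\ge\exp\big(3^t-O(2^t)\big)\longrightarrow\infty,$$
which contradicts tameness.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:gauss}]
We may assume that $v<\infty$. By the two lemmas, $m_+$ is bounded. Let $k_r(\cdot,y)$ be the density with respect to $\gamma$ of the conditional law $\nu(\cdot\,|\,y)$ restricted to $\mathcal P_r$. Taking $R(\cdot,y)=k_r(\cdot,y)/\|k_r(\cdot,y)\|_2$ gives
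$$\int\|k_r(\cdot,y)\|_2\,d\gamma(y)=\nu(R)\le\sup_Nm_+(N).$$
By monotone convergence, the martingale $k_r(\cdot,y)$ is bounded in $L^2$ for almost every $y$. Hence $\nu$ has a density $K$ with $\int\|K(\cdot,y)\|_2\,d\gamma(y)<\infty$. The same holds with the variables exchanged.

It follows that $\cX_1K$ and $\cX_2K$ are well defined in $L^1$, and that $\nu(\cZ Y)=\int Y\,\cZ K$ for step functions $Y$. Thus $\|\cZ K\|_1=v$.

Let $K_r$ be the conditional expectation of $K$ given $\mathcal P_r\times\mathcal P_r$. It is a bounded coupling density. This conditioning contracts both mixed norms above, and step functions are dense for each of them. So $K_r\to K$ in both, and $\kappa\le\|\cZ K_r\|_1\to v$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:kappa}]
The functions $p_r:=\cS^r1$ are orthonormal. They satisfy $\cX p_0=p_1$ and $\cX p_r=p_{r+1}+p_{r-1}$ for $r\ge1$. Hence $p_r=U_r(\cX)1$ for a polynomial $U_r$.

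Suppose that $\kappa=0$, and take couplings $\nu_j$ with densities $K_j\in L^2$ and costs tending to $0$. They are tame, since $m(N)\le\sqrt3\|K_j\|_2$. Let $\nu$ be a weak subsequential limit. As the marginals are fixed, $\nu_j(\varphi\otimes\psi)\to\nu(\varphi\otimes\psi)$ for all $\varphi,\psi\in L^2$. So $\nu(\cX\varphi\otimes\psi)=\nu(\varphi\otimes\cX\psi)$, first for bounded and then for all square-integrable $\varphi,\psi$. In particular,
$$\nu(p_r\otimes p_r)=\nu\big(1\otimes U_r(\cX)p_r\big)=\|p_r\|_2^2=1 .$$
Now apply \eqref{eq:rank} and Lemma \ref{lem:bounded} to $\nu_j$ and $Y=\sum_{r=1}^Np_{r-1}\otimes p_r$. In the limit, we obtain $N\le\sqrt{C_1N}$ for every $N$, which is absurd.

For the upper bound, $\cZ1=p_1(x)-p_1(y)$ has $L^1$ norm $2/\sqrt\pi$ and is nonzero almost everywhere. The derivative of $K\mapsto\|\cZ K\|_1$ at $K=1$ in the direction $\varphi\otimes\psi$ is therefore $\int\sgn(\cZ1)\,\cZ(\varphi\otimes\psi)$. For $\varphi=p_2$ and $\psi=h_2(p_1)$, it equals
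$$\E\big[\sgn(\xi-\xi')\,\xi\,h_2(\xi')\big]=\sqrt{2/\pi}\;\E\big[e^{-\xi'^2/2}h_2(\xi')\big]<0,$$
where $\xi,\xi'$ are independent standard Gaussians. It remains negative for bounded approximations of $\varphi$ and $\psi$ of mean zero. For small $t>0$, the function $1+t\,\varphi\otimes\psi$ is then a coupling density of cost less than $2/\sqrt\pi$.
\end{proof}

\section{Proofs of auxiliary results}\label{app:aux}

\begin{proof}[Proof of Lemma \ref{lem:routine}]
(a) By duality, it suffices to show that $\|Wu\|_2^2\le Cn$ for all $u\in\{\pm1\}^n$. By \eqref{eq:mgf}, the variable $X_i=\frac18\min\{(Wu)_i^2,4d\}$ satisfies $\E e^{X_i}\le3$. Lemma \ref{lem:uniform} gives $\sum_iX_i\le Cn$ for all $u$. If $\deg i\le2d$, then $(Wu)_i^2\le9d$, and so $(Wu)_i^2\le18X_i$. The other nodes contribute at most $\sum_i4d^{-1}(\deg i)^2\mathbf 1\{\deg i>2d\}$, which has expectation $o(n)$.

(b) Suppose that $e^{-d/100}n\le u\le n/2$. By Chernoff's bound, a set of size $u$ has fewer than $du/10$ outgoing edges with probability at most $e^{-0.16du}$. There are at most $e^{u(1+d/100)}$ such sets, so the claim follows for $\rho=e^{-d/100}$.

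If $d\ge(1+\eta)\log n$, the remaining sets have size $u\le n^{0.99}$. Such a set has at most $adu$ outgoing edges with probability at most
$$\exp\big(-du\,(1-o(1)-a\log(e/a))\big)\le n^{-(1+\eta/2)u},$$
provided that $a$ is small. A union bound gives the claim for $\rho=0$.

(c) For $i\ne j$, the entry $(A^2)_{ij}$ is binomial with mean at most $qd$. The entries $(A|E|)_{ij}$ and $(B|E|)_{ij}$ are binomial with mean at most $q\sigma\sqrt d\le2qd$. If $d\le n^{1/4}$, whp all these entries are at most $4$. Otherwise, whp each is at most twice its mean plus $C\log n$. Since $q\to0$, the first two claims follow. The third follows from Markov's inequality, as $e_i$ is binomial with mean $(1-1/n)\sigma\sqrt d$.

(d) For sign vectors $u,v$, the quantity $u^TEv$ is a sum of independent centered terms bounded by $2$, with total variance $O(n\sqrt d)$. Bernstein's inequality and a union bound give $\|E\|_\square=O(nd^{1/4})$.

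If $d>n^{1/4}$, whp every $e_i$ is at most $e_*:=2(1+\sigma)\sqrt d$, and $e_*c_A=o(d^{3/2})$ by (c). If $d\le n^{1/4}$, then $c_A\le4$, and we take $e_*:=\lceil10d/\log d\rceil$. The exponential moment of order $\frac13\log d$ gives $\E(e_i-e_*)_+\le e^{-3d}$. So whp the integer $\sum_i(e_i-e_*)_+$ is at most $e^{-d}n$, and it is zero when $d\ge(1+\eta)\log n$.
\end{proof}

For dense Wigner matrices, the computation below is the tree calculus of Jones and Pesenti \cite{JP}; see also \cite{BLM}. We include it in the sparse form that we need.

\begin{proof}[Proof of Lemma \ref{lem:trees}]
For a connected rooted loopless multigraph $\Gamma$, let
$$s_\Gamma(i):=\sum_\phi\ \prod_{\text{edges }\{u,v\}}W_{\phi(u)\phi(v)},$$
where $\phi$ ranges over the injective maps into $\{1,\dots,n\}$ that send the root to $i$. For a tree $T$, let $T^+$ be the tree whose root has the single child subtree $T$. Put
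$$f_T:=s_T/\sqrt{|\Aut T|},\qquad g_T(i):=f_{T^+}(i).$$

We have $\E W_{12}=0$, $\E W_{12}^2=(1-q)/n$, and $\E W_{12}^k=O(1/(n\sqrt d))$ for $k\ge3$. Counting nodes and distinct edges gives the following rule: $\E s_\Gamma(i)\to1$ if $\Gamma$ is a tree with every edge doubled, and $\E s_\Gamma(i)\to0$ otherwise.

\emph{Moments.} A product $\prod_bs_{T_b}(i)$ is the sum of $s_\Gamma(i)$ over all ways of gluing the trees, with their roots identified and each tree embedded injectively. Suppose that the result is a doubled tree. Then each edge at the root is covered by two branches from different factors. No other branch reaches beyond this edge, so the two branches are identified by an isomorphism.

The limiting expectation thus counts the pairings of branches from different factors, weighted by numbers of isomorphisms. This is Wick's formula for products of Hermite polynomials, so $\E\prod_bf_{T_b}(i)\to\int\prod_bH_{T_b}\,d\gamma$. With two distinct roots, the gluings that connect the roots contribute $O(1/n)$, and the moments factorize asymptotically.

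Hence the empirical moments of $(f_T)$ converge in probability to those of $(H_T)$. As $H_{T^+}=g_T$, this proves (a). It also shows that $\|f_T-H_T(g)\|_2^2=o(n)$.

\emph{Multiplication by $W$.} We have $Ws_T=s_{T^+}+\sum_us_{\Gamma_u}$, where $u$ ranges over the non-root nodes of $T$. Here $\Gamma_u$ is obtained by adding an edge from the root to $u$ and rerooting at $u$. We compute $\E s_{\Gamma_u}(i)^2$ by the rule above.

If $u$ is not a child of the root, then $\Gamma_u$ has a cycle of length at least three, and the limit is $0$. If $u$ is a child, then $\Gamma_u$ has a double edge. In a doubled tree, the second copy of $\Gamma_u$ can neither use this edge nor reach beyond it. The limit is therefore $0$ unless $u$ is the only child, that is, unless $T=U^+$ for some $U$. In that case, $\E s_{\Gamma_u}^2$, $\E s_{\Gamma_u}s_U$ and $\E s_U^2$ all tend to $|\Aut U|$. Consequently,
$$\|Wf_T-f_{T^+}-f_U\|_2^2=o(n)$$
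in probability, where the term $f_U$ is present only when $T=U^+$. This matches the formula for $\cX H_T$.

Together with Lemma \ref{lem:routine}(a), we get $\|Wp(g)-(\cX p)(g)\|_1=o(n)$ for every polynomial $p$, along typical sequences. Using Lemma \ref{lem:routine}(a) once more, and the convergence of the empirical moments,
$$\limsup\frac1n\|W\varphi(g)-\psi(g)\|_1\le C\|\varphi-p\|_2+\|\cX p-\psi\|_2 .$$
Letting $p\to\varphi$ in $L^2(\gamma)$ proves (b).
\end{proof}

\end{document}
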